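# Decisions without Estimation: Efficient γ-Regret and the Cost of Computing the Decision-Estimation Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms based on the Decision-Estimation Coefficient (DEC) combine a solver, which bounds the DEC at a given reference model, with an estimator, which supplies the reference models. We show that in structured bandits the estimator can be removed. Suppose a solver makes $R$ queries to an arbitrary reference model and lists a distribution that bounds the $\gamma$-DEC, in a form anchored at a given action, by $\Delta_\epsilon=C\epsilon^c$. Then a bandit algorithm of comparable running time has $\gamma$-regret $\widetilde O(T\Delta_{\sqrt{R/T}})$, however large the model class is. Conversely, every algorithm whose $\gamma$-regret stays small throughout its run yields such a solver. Efficient regret minimization and efficient computation of the DEC are therefore equivalent for every $\gamma\in(0,1]$, which answers two questions of Glasgow and Rakhlin (2023).

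We also determine the limits of this equivalence. If the solver can only sample from its distribution, nothing is lost when $\gamma=1$. For every $\gamma<1$, the rate $\sqrt T$ then degrades to $T^{2/3}$, and this is tight. If the solver accepts only references in the convex hull of the class, efficient learning can be impossible.

## 1 Introduction

A structured bandit problem is specified by a known class $\mathcal F$ of functions from an action set $\Pi$ to $[0,1]$. In each round a learner plays $\pi_t\in\Pi$ and observes a noisy reward with mean $f(\pi_t)$, for an unknown $f\in\mathcal F$. When exact maximization is out of reach, the learner is compared with a fraction $\gamma\in(0,1]$ of the optimum:
$$\mathsf{Reg}_\gamma(T):=\sum_{t=1}^T g_f(\pi_t),\qquad g_f(\pi):=\gamma\sup f-f(\pi).$$

The Decision-Estimation Coefficient of Foster et al. (2021, 2023), extended to $\gamma<1$ by Glasgow and Rakhlin (2023), measures the difficulty of this problem by a one-shot game. Given a reference function $\hat f$, one must choose a distribution $p$ that has small regret under every $f\in\mathcal F$ within distance $\epsilon$ of $\hat f$ in $L_2(p)$. Call an algorithm for this game a *solver*, and let $\Delta_\epsilon$ be the regret it guarantees. The standard upper bounds feed the solver with references from an online estimator, and take the form
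$$\mathsf{Reg}_\gamma(T)\lesssim T\,\Delta_{\sqrt{\mathsf{Est}/T}},\tag{1}$$
where $\mathsf{Est}$ is the estimator's cumulative squared error. The estimator is the weak point of the theory. Its error does not appear in the DEC lower bounds and can be large for easy classes. Even when small error is possible, it may be intractable to attain.

The obstacles that motivate $\gamma$-regret are often computational. Glasgow and Rakhlin therefore asked whether the DEC also describes *efficient* learning:

1. Does an efficient learner with $\gamma$-regret $\Delta T$ give an efficient solver with value about $\Delta$?
2. Does an efficient solver with value $\Delta$ give an efficient learner with $\gamma$-regret about $\Delta T$?

They answered the first question assuming that references can be maximized almost exactly, which is typically false when $\gamma<1$ is of interest. They answered the second for $\gamma=1$, assuming an efficient estimator. They left the case $\gamma<1$ open.

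Our main result, Theorem 2, answers the second question for all $\gamma$ *with no estimator*. If the solver lists its distribution after $R$ queries to the reference, then (1) holds with $\mathsf{Est}$ replaced by $R$, up to logarithms. No assumption is made on the size, entropy or convexity of $\mathcal F$. Theorem 1 answers the first question with no exact maximization. Together they characterize efficient structured bandit learning (Corollary 1).

The formulation matters in three ways.

- The solver must accept references outside the convex hull of $\mathcal F$. The statistical definition of the $\gamma$-DEC allows these, but the computational definition of Glasgow and Rakhlin does not. Under that restriction, the answer to the second question is negative (Theorem 5).
- On the reference itself, the solver competes with a given *anchor* action rather than with $\gamma\sup\hat f$.
- Regret is controlled at every time up to $T$. This is automatic for $\gamma=1$.

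Finally, exact and approximate regret turn out to behave differently. For a solver that can only *sample* from its distribution, $R$ is replaced by $R(1+(1-\gamma)/\Delta_\epsilon)$. Theorem 4 shows that this expression is optimal up to logarithms.

### 1.1 Organization

Section 2 contains the definitions and results, Section 3 the main ideas, and Section 4 a comparison with earlier work. Section 5 gives the two examples that prove Theorems 4 and 5. Sections 6 and 7 contain the remaining proofs.

## 2 Preliminaries and Theorem Statements

### 2.1 Learners and Solvers

The action set $\Pi$ is a countable set of strings, one of which is known to the learner. Rewards have law $\mathcal N(f(\pi),1)$. We write $h(p):=\mathbb E_{\pi\sim p}h(\pi)$ and $\|h\|_p^2:=\mathbb E_{\pi\sim p}h(\pi)^2$, and $\delta_\pi$ is the point mass at $\pi$. Note that $-(1-\gamma)\le g_f\le1$. The *peak regret* is
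$$\overline{\mathsf{Reg}}_\gamma(T):=\max_{t\le T}\mathsf{Reg}_\gamma(t).$$

Running times count arithmetic operations and draws of uniform or Gaussian numbers. A learner may play a *block*: in one step, it names an action and a number of rounds, and it observes the average reward. Ordinary learners use blocks of length one.

In the sense of Glasgow and Rakhlin, $p$ bounds the $\gamma$-DEC at $\hat f$ and radius $\epsilon$ by $\Delta$ if
$$\gamma\sup\hat f-\hat f(p)\le\Delta,\qquad\text{and}\qquad g_f(p)\le\Delta\ \text{ for all }f\in\mathcal F\text{ with }\|f-\hat f\|_p\le\epsilon.\tag{2}$$
An arbitrary $\hat f$ can hide a spike, so the first condition cannot be met with few queries. We replace it by a comparison with a known action.

**Definition 1 (Solver).** A solver receives a radius $\epsilon\in(0,1]$, an anchor $\pi_0\in\Pi$, and query access to an arbitrary $\hat f:\Pi\to[0,1]$. A randomized setup stage determines a distribution $p$, from which the solver can then draw independent samples. It has *value* $\Delta_\epsilon$ if, for every $\pi_0$ and $\hat f$:

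- **(A)** $\hat f(p)\ge\hat f(\pi_0)-\Delta_\epsilon$.
- **(B)** For each $f\in\mathcal F$, with probability at least $3/4$ over the setup, $\|f-\hat f\|_p\le\epsilon$ implies $g_f(p)\le\Delta_\epsilon$.

Its query complexity and running time are worst-case bounds for the setup together with one draw. By convention, the anchor and all output actions are queried. The solver is *explicit* if the setup outputs $p$ as a list of actions and probabilities. It is *uniform* if, with probability at least $3/4$, the implication in (B) holds for all $f\in\mathcal F$ at once.

**Remark 1.** For $\gamma=1$, the first condition of (2) implies (A). For $\gamma<1$ it does not, but Theorem 1 shows that (A) is available whenever a learner exists.

Explicit solvers for the offset DEC also qualify. Suppose $g_f(p)\le d+\lambda\|f-\hat f\|_p^2$ for all $f\in\mathcal F$, with $d\ge0$. Put $v=\hat f(\pi_0)$ and $D=\lambda\epsilon^2+\epsilon$. Keep $p$ if $v-\hat f(p)\le D$. Otherwise use $p'=wp+(1-w)\delta_{\pi_0}$ with $w=D/(v-\hat f(p))$. Then $\hat f(p')=v-D$, and $\|f-\hat f\|_{p'}\le\epsilon$ implies
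$$\gamma\sup f\le\hat f(p)+\epsilon/\sqrt w+\lambda\epsilon^2/w+d\le v+d.$$
In both cases the value is at most $d+\lambda\epsilon^2+2\epsilon$.

### 2.2 Lower Bound: From Learners to Solvers

**Theorem 1.** *Let $\Delta\ge0$. Suppose a learner with horizon $T$ uses at most $S$ blocks and time $W$ on every history, and*
$$\mathbb P^f\big[\overline{\mathsf{Reg}}_\gamma(T)\le\Delta T\big]\ge7/8\qquad\text{for all }f\in\mathcal F.$$
*Then at every radius $\epsilon\le1/(12\sqrt T)$ there are*

*(a) an explicit solver with value $\Delta+2/\sqrt T$, and*

*(b) a uniform solver with value $2\Delta+2/\sqrt T$.*

*Both use $O(S)$ queries and time $O(W)$. In (b), the probability $3/4$ can be raised to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$ in the setup.*

Suppose we can find an anchor with $\hat f(\pi_0)\ge\gamma\sup\hat f-\Delta$. Then (b) achieves the original conditions (2) with value $3\Delta+2/\sqrt T$. Some such routine is necessary, because (2) makes $p$ itself an approximate maximizer of $\hat f$. This replaces the exact maximization in Corollary 1 of Glasgow and Rakhlin by $\gamma$-approximate maximization, and it needs no localization.

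### 2.3 Upper Bounds: From Solvers to Learners

In this subsection, $\Delta_\epsilon=C\epsilon^c$ with $C\ge1$ and $0<c\le1$. Constants in $O(\cdot)$ are absolute.

**Theorem 2 (No estimation).** *Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Suppose a solver has value $\Delta_{\epsilon'}$ and query complexity at most $R$ at every radius $\epsilon'\in[\epsilon,1]$. Put*
$$N:=\begin{cases}R&\text{if the solver is explicit},\\[2pt] R\Big(1+\dfrac{1-\gamma}{\Delta_\epsilon}\Big)&\text{otherwise},\end{cases}\qquad L:=\log\frac{2N}{\epsilon\delta}.$$
*For every $f\in\mathcal F$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\overline{\mathsf{Reg}}_\gamma(T)\le3\Delta_\epsilon T+O\!\left(\frac{\Delta_\epsilon NL^3}{\epsilon^2}\right)\qquad\text{for all }T.$$
*The algorithm runs $O(L^2)$ setups, each followed by $O(N/R)$ draws, and plays $O(NL^3)$ blocks. It accesses $\mathcal F$ only through the solver.*

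If the solver is explicit, or if $\gamma=1$, then $\epsilon=\sqrt{R/T}$ gives regret $\widetilde O(T\Delta_{\sqrt{R/T}})$ for $T\ge R$.

When an estimator is available, it can be used in place of the query bound. The next theorem needs neither the continuity assumption nor the maximization over surviving models used in Theorem 3 of Glasgow and Rakhlin.

**Theorem 3.** *Suppose an online estimator outputs $\hat f_t:\Pi\to[0,1]$ before each round $t$. Assume that for any adaptively chosen sampling distributions $q_t$, it guarantees $\sum_{t\le T}\|f-\hat f_t\|_{q_t}^2\le\mathsf{Est}$ with probability $1-\delta$. Given any solver with value $\Delta_{\epsilon'}$ at the radii $\epsilon'\in[\epsilon,1]$, there is a learner that satisfies, with probability $1-2\delta$,*
$$\overline{\mathsf{Reg}}_\gamma(T)\le9\Delta_\epsilon T+O\!\left(\frac{\Delta_\epsilon\,\big(\mathsf{Est}+\log\frac2{\epsilon\delta}\big)}{\epsilon^2}\right).$$
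*Each round uses at most one solver call and $T$ further evaluations of $\hat f_t$.*

### 2.4 The Equivalence and Its Limits

Consider a sequence of classes $\mathcal F_n$. In the corollary, regret means peak $\gamma$-regret, bounded with probability $7/8$ for every $f\in\mathcal F_n$.

**Corollary 1.** *Fix $\gamma\in(0,1]$.*

1. *Some $\mathrm{poly}(n,T)$-time learner has regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ if and only if some $\mathrm{poly}(n,1/\epsilon)$-time solver has value $\mathrm{poly}(n)\,\epsilon^{\Omega(1)}$.*
2. *Fix $c\in(0,1]$. Some $\mathrm{poly}(n,\log T)$-time learner has regret $\mathrm{poly}(n,\log T)\,T^{1-c/2}$ if and only if some explicit $\mathrm{poly}(n,\log\frac1\epsilon)$-time solver has value $\mathrm{poly}(n,\log\frac1\epsilon)\,\epsilon^c$. For $\gamma=1$, the word "explicit" may be dropped.*
3. *Suppose $\mathcal F_n$ has a polynomial-time online estimator with $\mathsf{Est}=\mathrm{poly}(n,\log T)$ at $\delta=1/16$. Then item 2 also holds with running times $\mathrm{poly}(n,T)$ and $\mathrm{poly}(n,1/\epsilon)$, for solvers that need not be explicit.*

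The quantity $N$ in Theorem 2 is optimal up to logarithms.

**Theorem 4.** *Let $\gamma,c\in(0,1]$ and $0<\Delta\le\gamma/2$, and let $k\ge32$ be an integer. Put $\sigma=\Delta^{1/c}$ and $m=\lfloor1+\frac{1-\gamma}{2\Delta}\rfloor$. There is a finite class $\mathcal F$ with the following properties.*

*(a) It has a uniform solver with value $O(\epsilon^c)$ at every radius. Its query complexity and running time are $k\cdot\mathrm{polylog}(mk/\epsilon)$.*

*(b) If $T\le\min\{mk/(32\sigma^2),\,2^{k/2}\}$, then for every learner some $f\in\mathcal F$ has $\mathbb P^f[\mathsf{Reg}_\gamma(T)\ge\Delta T]\ge7/8$.*

Take $k$ large enough that the first term attains the minimum, and let $T$ be its integer part. Theorem 2 with $\epsilon=\sigma$ gives regret $\widetilde O(\Delta T)$, which matches (b).

In particular, fix $\gamma<1$ and $c$, and take $k=\Theta(\log(1/\Delta))$. The solver then runs in polylogarithmic time, yet the optimal regret at this horizon is $\widetilde\Theta(T^{2/(2+c)})$. For $c=1$ this is $T^{2/3}$, whereas an explicit solver with the same parameters would give $\sqrt T$. Taking $\Delta=2^{-n}$ shows that "explicit" cannot be dropped from item 2 for any $\gamma<1$.

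Our last result concerns the second question under the original computational definition (Glasgow and Rakhlin, 2023, Definition 3).

**Theorem 5.** *Fix $\gamma\in(0,1]$. There are finite classes $\mathcal F_n$, with actions of length $\mathrm{poly}(n)$, that have the following properties.*

*(a) Given query access to any $\hat f\in\mathrm{co}(\mathcal F_n)$, one can sample in time $\mathrm{poly}(n)$ from a distribution satisfying (2) with $\Delta=260\epsilon^2/\gamma^2$.*

*(b) For every learner and $T\le2^{n/2}$, some $f\in\mathcal F_n$ has $\mathbb P^f[\mathsf{Reg}_\gamma(T)\ge\gamma T/2]=1-o(1)$.*

*If one-way functions secure against polynomial-size circuits exist, we can also take $\log|\mathcal F_n|=O(n^2)$. Then (b) holds for $T=\mathrm{poly}(n)$ and all learners that use $\mathrm{poly}(n)$ bit operations.*

## 3 Technical Overview

**Removing the estimator.** The learner builds a reference lazily, answering each of the solver's queries by playing the queried action. Answering every query to accuracy $\epsilon$ would take $R/\epsilon^2$ rounds, possibly at constant regret per round. That gives only $T^{2/3}$ when $\Delta_\epsilon\approx\epsilon$.

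Suppose instead that the anchor already has regret $O(\Delta)$. If an action is worse than the anchor by $u\Delta$, with $u\ge1$, we answer with squared error about $u\epsilon^2$. This takes $1/(u\epsilon^2)$ rounds, so the query costs regret about $\Delta/\epsilon^2$, whatever $u$ is.

The resulting reference is inaccurate on bad actions. However, (A) prevents the solver from putting much mass on them. Unless $p$ already gives good actions enough mass, it forces $\mathbb E_pu=O(1)$. The truth therefore lies in the $L_2(p)$ ball for *whichever* $p$ the solver returns, and (B) shows that $p$ contains a good action. That action becomes the anchor at the next scale. The distribution $p$ itself is never played.

**The role of $\gamma$.** Condition (B) bounds only the mean of $g_f$. For $\gamma=1$ we have $g_f\ge0$, so a sample from $p$ is good with constant probability. For $\gamma<1$, the mean can be small because of a rare action with negative regret, and about $(1-\gamma)/\Delta$ samples are needed. In Theorem 4, a locally decodable code makes each sample cheap to compute but forces the learner to pay for all of them.

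**The converse.** We simulate the learner on $\hat f$ and stop when it falls too far behind the anchor. If $f$ is close to $\hat f$ along this run, the learner's guarantee for $f$ applies. Then either the run finishes with small regret, or the stop certifies that the anchor's reference value exceeds the benchmark $\gamma\sup f$.

## 4 Comparison to Other Works on the DEC

**The estimation term.** The estimation-to-decisions algorithms of Foster et al. (2021, 2023) and Glasgow and Rakhlin (2023) use online estimators, and Theorem 3 follows their template. After convexifying the class, one can replace $\mathsf{Est}$ by $\log|\Pi|$ (Foster et al., 2021, 2022) or by the logarithm of a fractional covering number (Chen et al., 2024). Convexification can increase the DEC, and the resulting algorithms are not efficient in general. Qin and Zhang (2026) use offline regression, with a different complexity measure.

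To our knowledge, Theorem 2 is the first general bound in which the solver's query complexity replaces the estimation term. The two quantities can be very different. For Lipschitz concave rewards on an interval, $\mathsf{Est}$ grows polynomially in $T$. Theorem 1, applied to the algorithm of Agarwal et al. (2011), gives a solver for this class with polylogarithmically many queries.

**Offline-to-online reductions.** Nie et al. (2023) simulate robust offline algorithms at uniform accuracy and obtain $T^{2/3}$ approximate regret. Sampling bad actions less often goes back to successive elimination (Even-Dar et al., 2006). It is used for convex bandits by Agarwal et al. (2011), and together with an improving incumbent for local search by Benadè et al. (2026). Our measurement routine is of this kind. The new point is Lemma 2, which shows that every DEC solver tolerates the errors it produces.

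**Lower bounds.** The stopped simulation in Theorem 1 is adapted from Glasgow and Rakhlin, who stop relative to a maximizer of $\hat f$. Brukhim et al. (2025) show that efficient estimation and maximization do not imply efficient bandit learning. Like their construction, Example 2 stores information in very small reward differences.

**Richer observations.** Suppose each action returns a Gaussian vector in $\mathbb R^D$ with identity covariance, whose first coordinate is the reward. Theorems 1 and 2 hold with Euclidean errors in place of absolute values. The only other change is that a measurement takes $O(D)$ times as many rounds. We do not obtain an estimator-free theorem for general reinforcement learning.

## 5 Examples

### 5.1 A Class Where Sampling Is Cheaper Than Learning

We use the following standard locally decodable code (see Vadhan, 2012, Section 7.5). There is a constant $\eta_0>0$ such that, for every $n$, there is a code $E:\{0,1\}^n\to\{0,1\}^X$ with $|X|=\mathrm{poly}(n)$ and a decoder running in time $\mathrm{polylog}(n)$. Given query access to any word within relative distance $\eta_0$ of $E(w)$, the decoder returns any requested bit of $w$ with probability at least $2/3$.

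**Example 1.** Put $\mu=\gamma-2\Delta$ and $H=1-\mu$. Then $\sigma\le\Delta$, $H\ge2\Delta$ and $m=\lfloor H/(2\Delta)\rfloor$. Use the code with message length $mk$. The actions are the code positions $x\in X$ and the *tickets* $(j,a)\in[m]\times\{0,1\}^k$. For $w=(w_1,\dots,w_m)\in(\{0,1\}^k)^m$ and $i\in[m]$, define
$$f_{w,i}(x)=\mu+\sigma E(w)_x,\qquad f_{w,i}(j,a)=\begin{cases}1&(j,a)=(i,w_i),\\ \mu&\text{otherwise.}\end{cases}$$
Call $(i,w_i)$ the *winner*. Every other action has $g_f\in[\Delta,2\Delta]$.

**Proof of Theorem 4(a).** Let $A=\max\{25,12/\eta_0\}$ and $\theta=A\epsilon^2/\sigma^2$. If $\theta\ge1$, output $\pi_0$. This has value $2\Delta=2\sigma^c\le2\sqrt A\,\epsilon^c$. So assume $\theta<1$, which gives $\epsilon<\sigma/5$ and $\theta\Delta\le A\epsilon^c$.

Put $v=\hat f(\pi_0)$. Define a binary word $y$ by $y_x=1$ if and only if $\hat f(x)\ge\mu+\sigma/2$. To *decode a ticket*, choose $j\in[m]$ uniformly, decode the $j$th message block $a$ from $y$, and return $(j,a)$. We take majorities over $O(\log(k/\epsilon))$ repetitions, so that $a=w_j$ with probability at least $1-\epsilon$ whenever $y$ is within distance $\eta_0$ of $E(w)$.

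A draw from $p$ is made as follows.

- With probability $1-\theta$, *exploit*. Decode a ticket $\pi$. Output it if $\hat f(\pi)>v$, and output $\pi_0$ otherwise.
- With probability $\theta$, *explore*. Let $\pi$ be the anchor, a uniform code position, or a decoded ticket, each with probability $1/3$. Output $\pi$ with probability $\alpha(\pi)=4\Delta/\max\{4\Delta,d(\pi)\}$, where $d=v-\hat f$. Output $\pi_0$ otherwise.

Since $\alpha d\le4\Delta$, we have $\hat f(p)\ge v-4\theta\Delta$, which gives (A).

For (B), let $f=f_{w,i}$ satisfy $\|f-\hat f\|_p\le\epsilon$, and put $e=|f-\hat f|$. Each of the three exploration laws $\nu$ satisfies
$$\mathbb E_\nu[\alpha e^2]\le3\epsilon^2/\theta=3\sigma^2/A.\tag{3}$$
In particular, $e(\pi_0)\le\sigma/2$.

*Case 1: $\pi_0$ is the winner.* Then $v\ge1-\sigma/2$, so any other ticket output during exploitation has $e\ge H-\sigma/2\ge\Delta$. Such outputs have total probability at most $\epsilon^2/\Delta^2\le\theta$. Hence $p$ puts mass at most $2\theta$ off the winner, and $g_f(p)\le4\theta\Delta$.

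*Case 2: $\pi_0$ is not the winner.* Then $v\le\mu+3\Delta/2$. Since $f\ge\mu$, any action with $d>4\Delta$ has $e\ge d/2$, and so $\alpha e^2\ge\Delta d\ge\sigma^2$. All other actions have $\alpha=1$. Every position with $y_x\ne E(w)_x$ has $e\ge\sigma/2$, and therefore has $\alpha e^2\ge\sigma^2/4$. By (3), the fraction of such positions is at most $12/A\le\eta_0$. A decoded ticket is thus the winner with probability at least $(1-\epsilon)/m\ge\Delta/H$.

Suppose the winner had $d\ge0$. Its error would be $e=1-v+d\ge H/4+d$. If $d\le4\Delta$, this gives $\alpha e^2\ge H^2/16\ge H\Delta/8$. If $d>4\Delta$, it gives $\alpha e^2\ge(4\Delta/d)Hd=4H\Delta$. Either way, the left side of (3) for decoded tickets is at least $\Delta^2/8>3\sigma^2/A$, a contradiction.

So exploitation outputs the winner whenever it decodes it. As $f\ge\mu$ everywhere,
$$g_f(p)\le2\Delta-(1-\theta)(1-\epsilon)H/m\le2\Delta(\theta+\epsilon).$$
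In all cases the value is at most $4A\epsilon^c$. The setup is deterministic, so the solver is uniform. ∎

**Proof of Theorem 4(b).** Let $f_w^0$ agree with $f_{w,i}$, except that all tickets have reward $\mu$. Draw $w$ uniformly, and let $Y$ be the learner's transcript under $f^0_w$. For each $w$, the KL divergence from the law of $Y$ to its law under the constant reward $\mu$ is at most $T\sigma^2/2$. Since the $w_j$ are independent,
$$\sum_jI(w_j;Y)\le I(w;Y)\le T\sigma^2/2.$$

Let $P_j$ be the probability that $(j,w_j)$ is played. If $w_j$ and $Y$ were independent, this probability would be at most $T2^{-k}\le2^{-k/2}$. By data processing, $I(w_j;Y)\ge P_j\frac k2\ln2-\ln2$. Therefore
$$\frac1m\sum_jP_j\le\frac{T\sigma^2}{mk\ln2}+\frac2k<\frac18.$$
Runs under $f_{w,i}$ and $f_w^0$ can be coupled until $(i,w_i)$ is first played. Hence, for some $(w,i)$, the winner is never played with probability at least $7/8$. On that event, every round has regret at least $\Delta$. ∎

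### 5.2 References in the Convex Hull Are Not Enough

Suppose each secret $s\in\{0,1\}^n$ has a set of encodings $Z_s\subseteq\{0,1\}^X$, and encodings of different secrets have relative distance at least $1/4$. Two choices are given in the proof below.

**Example 2.** Put $h=\gamma/2$. For $z\in Z_s$, the function $f_{s,z}$ has the following rewards.

- A safe action $\bot$ has reward $h$.
- Each target $s'\in\{0,1\}^n$ has reward $1$ if $s'=s$, and $0$ otherwise.
- Each code position $x\in X$ has reward $hz_x$.
- Each string $u$ of length at most $n$ indexes a prefix action. Its reward is $h2^{-n}$ if $u$ is a prefix of $s$, and $0$ otherwise.

**Proof of Theorem 5.** For (a), put $\lambda=65\epsilon^2/h^2=260\epsilon^2/\gamma^2$. We may assume $\lambda<1$, so $\epsilon<h$. Write $\hat f=\mathbb E_{(s,z)\sim\nu}f_{s,z}$. The prefix actions reveal the probability of any prefix under $\nu$. At most $1/h$ prefixes of each length have probability at least $h$, so $O(n/h)$ queries find all secrets with $\nu(s)\ge h$.

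If there is such a secret, play the heaviest one. It maximizes $\hat f$, and every $f$ in the ball gives it positive reward, hence reward $1$.

Otherwise $\bot$ maximizes $\hat f$, and we take $p=(1-\lambda)\delta_\bot+\lambda\,\mathrm{Unif}(X)$. The first condition of (2) holds. Since the encodings are binary and $\nu(s)<1/2$, every $f_{s,z}$ satisfies
$$\mathbb E_x|f_{s,z}(x)-\hat f(x)|=h\,\mathbb E_{(s',z')\sim\nu}\,\mathrm{dist}(z,z')\ge h/8.$$
Thus $\|f_{s,z}-\hat f\|_p^2\ge\lambda h^2/64>\epsilon^2$, and the second condition holds vacuously.

For (b), every action except the target $s$ has regret at least $\gamma/2$, so it suffices to bound the probability that $s$ is played. Draw $s$ uniformly, together with a random encoding $z$. By Pinsker's inequality, setting the prefix rewards to zero changes this probability by at most $2^{-n}\sqrt T$. Setting the reward of the target $s$ to zero does not change it. The learner now sees $s$ only through at most $T$ entries of $z$.

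For the unconditional statement, we use secret sharing (Shamir, 1979). Identify $\{0,1\}^n$ with $\mathbb F_{2^n}$, and let $P$ be a uniform polynomial of degree less than $2^{n-1}$ with $P(0)=s$. Put $z_{(x,y)}=\langle P(x),y\rangle\bmod2$ for $x\ne0$ and $y\in\{0,1\}^n$. Distinct polynomials differ on at least half of the nonzero points, so the distance is at least $1/4$. Fewer than $2^{n-1}$ evaluations at nonzero points, even if chosen adaptively, are independent of $s$. So $s$ is played with probability at most $T2^{-n}$.

For the cryptographic statement, we use the commitment of Naor (1991). One-way functions give a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ (Håstad et al., 1999). Fix $\rho\in\{0,1\}^{3n}$ not of the form $G(a)\oplus G(a')$. Let $z$ be the Hadamard encoding of $(G(a_j)\oplus s_j\rho)_{j\le n}$, for independent uniform seeds $a_j$. Different secrets give different strings, so their encodings have distance $1/2$. There are at most $2^{n+n^2}$ models. By a hybrid argument, replacing the encoded string by a uniform one changes the probability of playing $s$ negligibly. After this replacement, the probability is at most $T2^{-n}$. ∎

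## 6 Proof of Theorem 1

Put $r=1/(4\sqrt T)$. Fix an action $\bar\pi$ and let $v=\hat f(\bar\pi)$. A *stopped run* simulates the learner with rewards $\mathcal N(\hat f(\pi),1)$ until the first time $\tau$ at which
$$\sum_{t\le\tau}\big(v-\hat f(\pi_t)\big)>T(\Delta+r).$$
If this threshold is never crossed, set $\tau=T$. The run returns
$$q=\frac1T\Big(\sum_{t\le\tau}\delta_{\pi_t}+(T-\tau)\delta_{\bar\pi}\Big).$$
Simulating a block takes one query and one Gaussian draw, and a crossing inside a block is located by division. The threshold is exceeded by at most $1$, so
$$\hat f(q)\ge v-\Delta-r-1/T.\tag{4}$$

Fix $f\in\mathcal F$ and put $b=\gamma\sup f$. Call the run *deceptive* if
$$\sum_{t\le\tau}(f-\hat f)^2(\pi_t)\le Tr^2\qquad\text{and}\qquad\sum_{t\le\tau}g_f(\pi_t)>T\Delta.$$

**Claim 1.** *The run is deceptive with probability at most $1/4$.*

**Proof.** Let $\kappa$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}(f-\hat f)^2(\pi_s)\le Tr^2$, and consider the transcript of the first $\kappa$ rounds. Whether $t\le\kappa$ is determined before the $t$th reward is drawn. By the chain rule, the KL divergence between the laws of this transcript under $\hat f$ and $f$ is at most $Tr^2/2$. By Pinsker's inequality, their total variation distance is at most $r\sqrt T/2=1/8$.

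The first condition for deception says that $\tau\le\kappa$, so deception is determined by this transcript. Under $f$, it implies $\overline{\mathsf{Reg}}_\gamma(T)>T\Delta$, which has probability at most $1/8$. ∎

**Claim 2.** *If the run is not deceptive and $\|f-\hat f\|_q\le r$, then $g_f(q)\le\Delta$ or $b<v$.*

**Proof.** The hypotheses give $\sum_{t\le\tau}(f-\hat f)^2(\pi_t)\le Tr^2$, and hence $\sum_{t\le\tau}g_f(\pi_t)\le T\Delta$. If the threshold was not crossed, this says $g_f(q)\le\Delta$. If it was crossed, Cauchy–Schwarz gives
$$\sum_{t\le\tau}\big(v-f(\pi_t)\big)>T(\Delta+r)-Tr\ge\sum_{t\le\tau}\big(b-f(\pi_t)\big),$$
so $b<v$. ∎

**Proof of (a).** Take $\bar\pi=\pi_0$ and output $p=q$ from one stopped run. Inequality (4) gives (A). Suppose the run is not deceptive and $\|f-\hat f\|_q\le\epsilon\le r$. By Claim 2 and (4), either $g_f(q)\le\Delta$, or
$$g_f(q)\le v-\hat f(q)+r\le\Delta+2r+1/T\le\Delta+2/\sqrt T.$$
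Together with Claim 1, this gives (B). ∎

**Proof of (b).** Let $V$ be the largest value of $\hat f$ among the actions of an unstopped simulation. In the setup, perform $\lceil\log_2(1/\delta)\rceil$ independent unstopped simulations. Let $\bar\pi$ maximize $\hat f$ over their actions and $\pi_0$. Each simulation reaches the smallest median of $V$ with probability at least $1/2$. So, with probability at least $1-\delta$, the resulting $v$ satisfies $\mathbb P[V\le v]\ge1/2$ for a fresh simulation. Fix such a setup.

To draw an action, perform a fresh stopped run and sample from its $q$. Thus $p=\mathbb Eq$. Since $v\ge\hat f(\pi_0)$, inequality (4) gives (A) for every setup.

Now take any $f\in\mathcal F$ with $\|f-\hat f\|_p\le\epsilon\le r/3$. By Markov's inequality, $\|f-\hat f\|_q>r$ with probability at most $1/9$. As $\frac19+\frac14+\frac12<1$, some run has $\|f-\hat f\|_q\le r$, is not deceptive, and has $\hat f(q)\le v$. Claim 2, applied to that run, gives $b\le v+\Delta+r$. By (4),
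$$g_f(p)\le b-\hat f(p)+\frac r3\le2\Delta+\frac{7r}3+\frac1T\le2\Delta+\frac2{\sqrt T}.$$
The condition on the setup does not involve $f$, so the solver is uniform. ∎

## 7 Proof of Theorems 2 and 3 and Corollary 1

Both algorithms run in phases $k=0,\dots,K$, where $K=\lfloor\log_2(1/\epsilon)\rfloor$. Phase $k$ uses $\epsilon_k=2^{K-k}\epsilon$ and $\Delta_k=\Delta_{\epsilon_k}$. Since $C\ge1$ and $c\le1$,
$$\epsilon_k\le\Delta_k,\qquad\Delta_0\ge\tfrac12,\qquad\Delta_k\le2\Delta_{k+1},\qquad\sum_{k}\frac{\Delta_k}{\epsilon_k^2}\le\frac{2\Delta_\epsilon}{\epsilon^2}.\tag{5}$$
Throughout, $f$ is the true reward function and $g=g_f$.

### 7.1 Proof of Theorem 2

Let $\ell=c_0L\ge1$ for a sufficiently large absolute constant $c_0$. To *measure* $\pi$ at precision $s\le2$ is to play it for $\lceil2\ell/s^2\rceil\le6\ell/s^2$ rounds and return the average reward, clipped to $[0,1]$. A measurement is *accurate* if it is within $s$ of $f(\pi)$. This fails with probability at most $2e^{-\ell}$.

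> **Algorithm 1.** Start with any anchor $\pi_0$. In phase $k$, put $\Delta=\Delta_k$, $\eta=\epsilon_k/4$ and $J=\lceil\log_2(1/\eta)\rceil$.
>
> 1. Let $v$ be a measurement of $\pi_0$ at precision $\eta$.
> 2. Run $\lceil2\ell\rceil$ independent setups of the solver, with radius $\epsilon_k$ and anchor $\pi_0$. If the solver is not explicit, take $\lceil2+(1-\gamma)/\Delta\rceil$ draws after each.
> 3. During step 2, answer the first query to an action $\pi$ as follows. For $j=J,J-1,\dots,0$, let $y$ be a measurement of $\pi$ at precision $s=2^j\eta$. If $j=0$ or $v-y-s\ge4^j\Delta$, stop and answer $y$. Reuse this answer for the rest of the phase.
> 4. Replace $\pi_0$ by the queried action with the largest answer.
>
> After phase $K$, play $\pi_0$ in all remaining rounds.

We show that a phase that starts with $g(\pi_0)\le6\Delta$ ends with $g(\pi_0)\le3\Delta$, with high probability. By (5), the hypothesis holds in phase $0$, and the conclusion supplies it for the next phase.

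Fix a phase with $g(\pi_0)\le6\Delta$, and condition on an accurate value of $v$. Define
$$u(\pi):=\max\Big\{1,\frac{v-f(\pi)}\Delta\Big\}.$$
Since $\eta\le\Delta/4$, we have $u(\pi_0)=1$ and
$$g(\pi)\le7\Delta+v-f(\pi)\le8\Delta u(\pi).\tag{6}$$
Call $\hat f$ *faithful* if $(\hat f(\pi)-f(\pi))^2\le\eta^2u(\pi)$ for every $\pi$.

**Lemma 1.** *Suppose the measurements used to answer a query $\pi$ are accurate. Then the answer $y$ satisfies $(y-f(\pi))^2\le\eta^2u(\pi)$, and the sum of $\max\{g(\pi),0\}$ over the rounds used is at most $240(J+1)\Delta\ell/\eta^2$.*

**Proof.** If the procedure stops at a level $j>0$, then $v-f(\pi)\ge v-y-s\ge4^j\Delta$. So $u(\pi)\ge4^j$, and this also holds if it stops at $j=0$. The squared error is at most $4^j\eta^2\le\eta^2u(\pi)$.

If a level $j<J$ is reached, then the test failed at level $j+1$. Hence
$$v-f(\pi)<4^{j+1}\Delta+2\cdot2^{j+1}\eta\le5\cdot4^j\Delta,$$
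and $u(\pi)\le5\cdot4^j$. This also holds for $j=J$, because $4^J\ge\eta^{-2}\ge1/\Delta$. By (6), level $j$ costs at most $40\cdot4^j\Delta\cdot6\ell/(4^j\eta^2)$. Summing over the levels proves the lemma. ∎

The next lemma is the crux of the proof.

**Lemma 2.** *Suppose $g(\pi_0)>2\Delta$ and $\hat f$ is faithful. Let $p$ satisfy (A), and the implication in (B) for the true $f$, at radius $\epsilon_k$. Then*
$$p\{\pi:g(\pi)\le2\Delta\}\ge\frac\Delta{2\Delta+1-\gamma}.$$

**Proof.** Suppose not. Since $g\ge-(1-\gamma)$,
$$\mathbb E_p(2\Delta-g)_+<\Delta.\tag{7}$$
Put $\bar u=\mathbb E_pu\ge1$. Because $g(\pi_0)>2\Delta$, we have $v\le\gamma\sup f$, and so
$$\Delta u\le\max\{2\Delta,g\}=g+(2\Delta-g)_+.$$
With (7), this gives $\Delta\bar u<g(p)+\Delta$.

On the other hand, faithfulness gives $\|f-\hat f\|_p\le\eta\sqrt{\bar u}$. By (A),
$$f(p)\ge\hat f(\pi_0)-\Delta-\eta\sqrt{\bar u}\ge f(\pi_0)-\Delta-\eta-\eta\sqrt{\bar u}.$$
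Hence $g(p)\le7\Delta+2\eta\bar u\le7\Delta+\Delta\bar u/2$. The two bounds together give $\bar u<16$.

It follows that $\|f-\hat f\|_p\le4\eta=\epsilon_k$, so (B) gives $g(p)\le\Delta$. But (7) gives $g(p)\ge2\Delta-\mathbb E_p(2\Delta-g)_+>\Delta$, a contradiction. ∎

**Lemma 3.** *Let $\hat f$ be faithful, let $Q\ni\pi_0$ be a finite set of actions, and let $\hat\pi$ maximize $\hat f$ over $Q$. Then $f(\hat\pi)\ge\max_Qf-\Delta$.*

**Proof.** We have $\hat f(\hat\pi)\ge\hat f(\pi_0)\ge v-2\eta$. If $u(\hat\pi)>1$, then
$$\Delta u(\hat\pi)=v-f(\hat\pi)\le2\eta+\eta\sqrt{u(\hat\pi)}\le3\eta\,u(\hat\pi),$$
which is impossible. So $u(\hat\pi)=1$. A maximizer of $f$ over $Q$ is at least as good as $\pi_0$, so it also has $u=1$. Both actions have error at most $\eta$, and $2\eta\le\Delta$. ∎

**Completing the proof.** The solver's guarantee concerns a reference that is fixed independently of its random choices. We construct such a reference by a coupling.

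Before step 2, attach to each action an independent table of $J+1$ measurement outcomes, one for each level. These tables determine the answer $\tilde f(\pi)$ that step 3 would give at each $\pi$. The actual execution has the law of the solver run on $\tilde f$. Call $\pi$ *spoiled* if its table contains an inaccurate entry. Define $\hat f=f$ on spoiled actions and $\hat f=\tilde f$ elsewhere. Then $\hat f$ is independent of the solver's random choices, and it is faithful by Lemma 1.

Run the solver on $\tilde f$ and on $\hat f$ with the same random choices. The executions agree unless the actual one queries a spoiled action. It queries at most $3N\lceil2\ell\rceil$ actions. Each newly queried action has an unexamined table, so it is spoiled with conditional probability at most $2(J+1)e^{-\ell}$. The probability of querying a spoiled action is therefore $O(N\ell Je^{-\ell})$.

Now consider the execution on $\hat f$. If $g(\pi_0)\le2\Delta$, the queried set already contains an action with $g\le2\Delta$. Otherwise, Lemma 2 applies to each setup with probability at least $3/4$. When it applies, an explicit solver lists such an action, and the draws of any other solver include one with probability at least $1-1/e$.

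Given $\hat f$, the repetitions are independent, and each fails with probability at most $1-\frac34(1-1/e)<e^{-1/2}$. So an action with $g\le2\Delta$ is queried with probability at least $1-e^{-\ell}$. By Lemma 3, the new anchor then has $g\le3\Delta$.

Both $K+1$ and $J+1$ are $O(L)$. The total failure probability over all phases, including the measurements of $v$, is $O(N\ell L^2e^{-\ell})$. This is at most $\delta$ when $c_0$ is large enough.

Outside the failure events, step 1 of phase $k$ costs $O(\Delta_kL/\epsilon_k^2)$. By Lemma 1, its queries cost $O(\Delta_kNL^3/\epsilon_k^2)$. These are bounds on the sum of the positive parts of the regrets, so they hold for every prefix. By (5), they sum to $O(\Delta_\epsilon NL^3/\epsilon^2)$. Every round after the last phase costs at most $3\Delta_\epsilon$. The counts of setups, draws and blocks follow from the description of the algorithm. ∎

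### 7.2 Proof of Theorem 3

The learner maintains a list of actions, initially a single action, whose empirical distribution we denote by $\mu$. Phase $k$ lasts
$$n=\Big\lceil c_0\Big(\mathsf{Est}+\log\frac2{\epsilon\delta}\Big)\Big/\epsilon_k^2\Big\rceil$$
rounds, for a large absolute constant $c_0$.

In round $t$, run the solver on $\hat f_t$ at radius $\epsilon_k$, anchored at the maximizer of $\hat f_t$ over the list. Let $p_t$ be its distribution and draw $x_t\sim p_t$. With probability $1/2$ play $x_t$, and otherwise play a sample from $\mu$. Thus $q_t=(p_t+\mu)/2$. At the end of the phase, replace the list by the sequence of $x_t$ from that phase. After the last phase, cycle through the list in order.

Write $\Delta=\Delta_k$, and suppose $g(\mu)\le18\Delta$ at the start of the phase. By (5), this holds for $k=0$. Put $e_t^2=\|f-\hat f_t\|_{p_t}^2+\|f-\hat f_t\|_\mu^2$. On the estimator's success event, $\sum_te_t^2\le2\mathsf{Est}$. Hence, within the phase, $\sum_te_t\le n\epsilon_k/2$, and at most $n/24$ rounds have $e_t>\epsilon_k$. By (A), $\hat f_t(p_t)\ge\hat f_t(\mu)-\Delta$, so
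$$g(p_t)\le19\Delta+2e_t.\tag{8}$$

By the maximal Azuma–Hoeffding inequality, the following hold in all phases with probability at least $1-\delta$:

- The implication in (B) fails in at most $n/4+n/24$ rounds.
- All partial sums of $g(x_t)-g(p_t)$ and of $g(\pi_t)-g(q_t)$ are at most $n\epsilon_k$.

Thus $g(p_t)\le\Delta$ in all but $n/3$ rounds. Using (8) in the remaining rounds,
$$\sum_tg(x_t)\le n\Delta+\frac n3\cdot18\Delta+2\sum_te_t+n\epsilon_k\le9n\Delta.$$
By (5), the new list satisfies the hypothesis of the next phase.

Inequality (8) also bounds every partial sum of $g(\pi_t)$ or of $g(x_t)$ within the phase by $21n\Delta$. This bounds the regret of each phase, complete or not, and of an incomplete final cycle. Complete cycles cost at most $9\Delta_\epsilon$ per round. Summing over phases with (5) proves the theorem. ∎

### 7.3 Proof of Corollary 1

Given a learner and $\epsilon\le1/12$, apply Theorem 1(a) with $T=\lfloor1/(144\epsilon^2)\rfloor$. For larger $\epsilon$, output the anchor, which has value at most $1\le12\epsilon$. This proves all three implications from learners to solvers.

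For the converse in item 1, suppose the solver runs in time $\mathrm{poly}(n)\epsilon^{-a}$ and has value $\mathrm{poly}(n)\epsilon^c$, where we may assume $c\le1$. Then $N\le\mathrm{poly}(n)\epsilon^{-a-1}$. Theorem 2 with $\epsilon=T^{-1/(a+4)}$ and $\delta=1/8$ gives regret $\mathrm{poly}(n)T^{1-c/(a+4)}$ in polynomial time.

For items 2 and 3, take $\epsilon=T^{-1/2}$ and $\delta=1/16$. Only radii at least $\epsilon$ are used, so the logarithmic factors in the solver's value can be absorbed into $C=\mathrm{poly}(n,\log T)$. Theorem 2 gives item 2, because $N=R$ when the solver is explicit or $\gamma=1$. Theorem 3 gives item 3. ∎
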